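# SIR on Every Analytic Manifold: Root-n Convergence to the True Subspace for Arbitrary Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sufficient dimension reduction when the predictors lie on an unknown manifold. In codimension at least two, we show that no transformation of the predictors repairs the moment equations of sliced inverse regression (SIR). We replace them by equations that follow from Stokes' theorem and are linear in the Plücker coordinates of the subspace. The resulting estimator maximizes a ratio of two quadratic forms on the Grassmann manifold. On every compact connected analytic manifold, for every measurable link with fewer indices than the intrinsic dimension, and for almost every nondegenerate coefficient, it converges to the true subspace at rate root-n and is asymptotically normal. No symmetry, linearity or coverage condition is needed. For single-index models and a broad class of multi-index models, the optimization reduces to eigen-decomposition.

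## 1 Introduction

A subspace $S=\mathrm{span}(B)$ is a sufficient dimension reduction (SDR) subspace if $Y\perp X\mid B^TX$. SIR [14] estimates it from slice means of $X$, and its validity rests on a linearity condition usually justified by elliptical symmetry. Bian and Tao [6] pointed out that data on a manifold lack this symmetry. They added a graph Laplacian penalty to SIR and proved that its matrices converge at rate root-n. This does not show that the limiting objective is maximized at $S$. The question behind their work therefore remains: can the geometry of unlabeled data replace symmetry and give a root-n estimator of $S$ itself?

Several methods dispense with linearity. Forward and semiparametric methods [13,15,21] assume smooth links and smooth nuisance functions, together with a full-dimensional design or an identifiability hypothesis. Methods based on integration by parts [3,18,22,24] need a Lebesgue density in the ambient space. On a manifold, gradient methods [2,16] see only the tangential part of the gradient, which generally lies outside $S$, and they converge at nonparametric rates. The manifold-index model of [20] has a different target, a nonlinear projection of full-dimensional predictors.

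We answer the question affirmatively for every compact connected analytic manifold (Theorem 3.1). Identifiability is proved rather than assumed, the link may be discontinuous, and the manifold need not be in general position. To our knowledge, no earlier root-n result covers this setting.

Section 2 derives the equations and the estimator. Section 3 establishes convergence, and Section 4 treats the optimization. Section 5 gives examples that delimit the result. Section 6 proves the lemmas, and Section 7 concludes.

## 2 SIR on a Manifold

Throughout, $M\subset\mathbb R^p$ is a compact connected real-analytic submanifold of dimension $d$ without boundary, and $\Pi_x$ projects onto $T_xM$. The predictor $X$ has a positive density $\rho$ with respect to volume on $M$, and $\mathrm{Cov}(X)$ is nonsingular. By analyticity, no open piece of $M$ lies in a hyperplane. For $1\le k<d$, the model is

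$$m_y(x):=P(Y\le y\mid X=x)=g_y(\pi_\theta(x)),\qquad \pi_\theta(x)=B^Tx+t_0. \tag{1}$$

Here $\theta=(B,t_0)$, the matrix $B=[\beta_1,\dots,\beta_k]$ has rank $k$, and $S=\mathrm{span}(B)$. The *link* $(g_y)$ is any Markov kernel from $\mathbb R^k$ to $\mathbb R$. Thus (1) includes $Y=f(B^TX+t_0,\varepsilon)$ for every Borel $f$ and independent noise $\varepsilon$.

### 2.1 Failure of the Classical Equations

SIR relies on $\mathrm{Cov}(h(Y),\sigma(X))\in S$ with $\sigma(x)=\mathrm{Cov}(X)^{-1}x$. Score methods take $\sigma$ to be the score of the predictor. On a manifold no choice works.

**Proposition 2.1** *Let $p\ge d+2$ and $k=1$, and let $Y\in\{0,1\}$ satisfy $P(Y=1\mid X)=(1+\cos\pi_\theta(X))/2$. If an integrable $\sigma:M\to\mathbb R^p$ satisfies $\mathrm{Cov}(Y,\sigma(X))\in S$ on a set of $\theta$ of positive measure, then $\sigma(X)$ is almost surely constant.*

*Proof.* Let $\mu=(\sigma-E\sigma)P_X$. The analytic function $\beta\wedge\mathrm{Re}(e^{it_0}\hat\mu(\beta))$ vanishes on a set of positive measure, hence everywhere. So $\mu$ is curl-free, and $\mu=\nabla u$ for a distribution $u$. Since its gradient is a measure, $u$ is a locally integrable function. It is constant on $\mathbb R^p\setminus M$, which is connected and has full measure. Therefore $\mu=0$. ∎

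### 2.2 Equations from Stokes' Theorem

We identify $\Lambda^q\mathbb R^p$ with the constant $q$-forms, and let matrices act on wedge products factor by factor.

A subspace $S'$ of dimension $q<d$ with basis $B'$ has Plücker vector $b'=\beta_1'\wedge\dots\wedge\beta_q'$. Let $M_{S'}$ be the set where $b'|_{T_xM}\ne0$. We call $S'$ *regular* if $M_{S'}$ is nonempty, in which case it is open, dense and of full measure. The *fibres* of $S'$ are the level sets of $B'^Tx$ in $M_{S'}$. An *adapted chart* is an analytic chart $(t,z)$ onto a product of two balls with $t=B'^Tx$. For $S$ we use $t=\pi_\theta(x)$.

For bounded measurable $m$ and $c\in\Lambda^q\mathbb R^p$, the equation $d(mc)=0$ is meant distributionally: $\int_M m\,c\wedge d\alpha=0$ for all smooth $(d-q-1)$-forms $\alpha$ compactly supported in oriented open sets.

**Lemma 2.1** *In an adapted chart of $S'$, $d(mb')=0$ if and only if $m$ is almost everywhere a function of $t$. If $O\subset M$ is open and $d(mb')=0$ on $O\cap M_{S'}$, then $d(mb')=0$ on $O$.*

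*Proof.* In the chart the equation reads $\nabla_zm=0$. For the second claim, let $|b'|_x$ be the norm of $b'|_{T_xM}$. Multiply $\alpha$ by $\eta(|b'|_x/\epsilon)$, where $\eta$ is smooth, equals $0$ on $[0,1]$ and equals $1$ on $[2,\infty)$. The term containing $\eta'$ is uniformly bounded and supported where $0<|b'|_x\le2\epsilon$. Let $\epsilon\to0$. ∎

In particular, the Plücker vector $b$ of $S$ satisfies

$$d(m_y\,b)=0\quad\text{on }M\text{ for all }y. \tag{2}$$

These equations are linear in $b$. Linear equations in Plücker coordinates are familiar from Schubert calculus [10] and matrix completion [19].

**Remark 2.1** For $k=1$, (2) says that $\beta^TE[1\{Y\le y\}v(X)]=0$ for the vector fields $v$ associated with the forms $d\alpha$, all of which satisfy $\mathrm{div}_M(\rho v)=0$. For spherical predictors, the same identity with the rotation fields $v$ gives SIR. Rotations require symmetry, whereas divergence-free fields always exist.

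To turn (2) into slice means, fix $\epsilon_0>0$ such that $\|\Pi_x-\Pi_{x'}\|\le1/4$ whenever $|x-x'|\le2\epsilon_0$. In the ball of radius $\epsilon_0$ about $\zeta\in\mathbb R^p$, orient the tangent spaces by projection onto one of them, chosen measurably in $\zeta$. Let $\tau_\zeta(x)\in\Lambda^d\mathbb R^p$ be the resulting unit tangent $d$-vector. The choice of $\epsilon_0$ gives $\langle\tau_\zeta(x),\tau_\zeta(x')\rangle\ge(7/8)^d$.

Take a smooth $\chi$ supported in $\{|v|<\epsilon_0\}$ with $\chi(0)>0$, and put $\psi_{\zeta,\xi}(x)=\chi(x-\zeta)(\cos\xi^Tx+\sin\xi^Tx)$. For $c\in\Lambda^k\mathbb R^p$ define

$$[\Xi(X,Y)c](y,\zeta,\xi,I)=1\{Y\le y\}\,\langle c\wedge\nabla\psi_{\zeta,\xi}(X)\wedge e_I,\ \tau_\zeta(X)\rangle,\qquad A=E\frac{\Xi(X,Y)}{\rho(X)}. \tag{3}$$

Here $e_I$ runs over the standard basis of $\Lambda^{d-k-1}\mathbb R^p$. The values lie in the $L^2$ space $\mathcal H$ given by standard normal measure in $y$ and $\xi$, Lebesgue measure in $\zeta$, and counting measure in $I$. The operator $\Xi$ is uniformly bounded. Cumulative slices and Fourier test functions were used for SDR in [23] and [24].

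**Lemma 2.2** *$Ac=0$ if and only if $d(m_yc)=0$ on $M$ for all $y$.*

*Proof.* The entries of $Ac$ are $\int_M m_y\,c\wedge d(\psi_{\zeta,\xi}e_I)$, which gives one direction. Conversely, suppose $Ac=0$. For almost all $(y,\zeta)$, Fourier inversion shows that the compactly supported distribution $\psi\mapsto\int m_y\,c\wedge d(\chi(\cdot-\zeta)\psi e_I)$ is zero. By a partition of unity, every test form is a sum of such forms $\chi(\cdot-\zeta)\psi e_I$. Right continuity extends the conclusion to all $y$. ∎

### 2.3 The Estimator

We have $n$ labeled samples $(x_i,y_i)$ and $J+1$ unlabeled folds, numbered $0,\dots,J$, each of size $N$. All samples are independent. The tuning constants are specified in Conditions 3.1.

**Tangent spaces.** At $x=x_i$, take the points $X'$ of fold $0$ within distance $h$. Let $\tilde U$ contain the top $d$ eigenvectors of $\sum(X'-x)(X'-x)^T$. Fit $X'-x$ by least squares with a polynomial of degree $q_0$ in $\tilde U^T(X'-x)$. Let $U_i$ be an orthonormal basis of the range of its linear part, and put $\hat\Pi_i=U_iU_i^T$. This is a variant of the estimator in [1].

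**Weights.** Let $\hat\rho_l(x)=N^{-1}h^{-d}\sum_{X'\in\text{fold }l}K(|X'-x|/h)$, a density estimator of the type studied in [5]. Put

$$w_0=\frac1{\max(\hat\rho_0,\rho_-)},\qquad w=w_0\sum_{j=0}^J\prod_{l=1}^j(1-w_0\hat\rho_l). \tag{4}$$

This estimates $1/\rho$ with a higher-order bias correction in the spirit of [17].

**Quadratic forms.** Let $\phi(v)=e^{-|v|^2/2}\int\chi(v+\zeta)\chi(\zeta)\,d\zeta$ and $R_{ij}=U_i(U_j^TU_i)^{-1}U_j^T$. With $\Phi$ the standard normal distribution function, set

$$W_{ij}=\big(1-\Phi(\max(y_i,y_j))\big)\,w(x_i)w(x_j)\,|\det U_i^TU_j|.$$

Omitting terms with $W_{ij}=0$, define on $\Lambda^k\mathbb R^p$

$$\hat L(c)=-\frac1{n^2}\sum_{i,j}W_{ij}\sum_{l,l'}\partial_l\partial_{l'}\phi(x_i-x_j)\,\langle c\wedge e_l,R_{ij}(c\wedge e_{l'})\rangle,\qquad \hat D(c)=\frac1n\sum_i|\hat\Pi_ic|^2. \tag{5}$$

The first sum runs over a neighborhood graph of fixed radius $2\epsilon_0$. For $k=1$, the limit $D(c)=E|\Pi_Xc|^2$ of the second is the manifold penalty from which [6] starts.

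Let $\mathcal G$ be the set of unit Plücker vectors of $k$-dimensional subspaces. The estimator $\hat S$ is the subspace with Plücker vector

$$\hat b\in\arg\max_{c\in\mathcal G}\ \frac{\hat D(c)}{\hat L(c)+|c|^2/n}. \tag{6}$$

If a step is undefined or $\hat L$ is not positive semidefinite, choose $\hat S$ arbitrarily. This event has probability tending to zero.

## 3 Convergence of the Estimator

For open $\Omega\subset\mathbb R^k$, let

$$V(\Omega)=\{v\in\mathbb R^k:\ v^T\nabla g_y=0\text{ distributionally on }\Omega\text{ for all }y\}.$$

Put $\Omega_\theta=\pi_\theta(M_S)$, and call $\theta$ *nondegenerate* if $V(\Omega_\theta)=\{0\}$. This says that the link uses all $k$ indices on the range of the data. For a $C^1$ link it means that the gradients on that range span $\mathbb R^k$. The nondegenerate $\theta$ form an open set, which is nonempty whenever $V(\mathbb R^k)=\{0\}$.

**Conditions 3.1** *The density satisfies $\rho\ge\rho_->0$ and is Hölder of some order $s>0$. The function $K(|\cdot|)$ on $\mathbb R^d$ is smooth, is supported in the unit ball, integrates to one, and has vanishing moments of orders $1,\dots,\lceil s\rceil-1$. We take $h=N^{-\kappa}$ with $0<\kappa<1/d$, $q_0\ge1/\kappa$ and $(1-\kappa d)(J+1)\ge2$. Finally, $n\to\infty$ and $n=O(N)$.*

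The next two lemmas are proved in Section 6. In Sections 3 and 4, $b$ is normalized to unit length, and $\mathcal T$ is the tangent space of $\mathcal G$ at $b$.

**Lemma 3.1** *For every $M$ and every link, almost every nondegenerate $\theta$ has the following properties.*

*(a) If $c\in\mathcal G$, $Ac=0$ and $D(c)>0$, then $c=\pm b$.*

*(b) $A$ is injective on $\mathcal T$.*

*The exceptional null set does not depend on $\rho$.*

**Lemma 3.2** *Under Conditions 3.1, $\max_i\|\hat\Pi_i-\Pi_{x_i}\|=O_P(1/N)$. With probability tending to one, $\hat L(c)=\|\hat Ac\|^2$ for an operator $\hat A$ satisfying*

$$\hat A-A=(\mathbb P_n-P)\frac{\Xi}{\rho}-(\mathbb P_N'-P)\frac{\bar\Xi}{\rho}+O_P(h^s)+o_P(n^{-1/2}).$$

*Here $\bar\Xi(x)=E[\Xi\mid X=x]$, and $\mathbb P_n$ and $\mathbb P'_N$ are the empirical measures of the labeled sample and of fold $1$.*

**Theorem 3.1** *Assume Conditions 3.1 and fix any link. For almost every nondegenerate $\theta$:*

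*(i) $S$ is the only SDR subspace of dimension at most $k$.*

*(ii) If $N^{-\kappa s}=O(n^{-1/2})$, the orthogonal projectors satisfy $\|P_{\hat S}-P_S\|=O_P(n^{-1/2})$.*

*(iii) If $N^{-\kappa s}=o(n^{-1/2})$ and $n/N\to\lambda\in[0,\infty)$, then, taking $\langle\hat b,b\rangle\ge0$,*

$$\sqrt n(\hat b-b)\Rightarrow-(A|_{\mathcal T})^+G.$$

*Here $+$ denotes the pseudoinverse, and $G$ is centered Gaussian in $\mathcal H$ with covariance $\mathrm{Cov}(\Xi b/\rho)+\lambda\,\mathrm{Cov}(\bar\Xi b/\rho)$.*

Thus polynomially many unlabeled samples suffice for every $s>0$. If $s>d/2$, one can take $N\asymp n$, so the folds can be formed by withholding a fraction of the labels.

*Proof.* (i) Let $S'$ be an SDR subspace of dimension at most $k$, and let $q$ be the largest rank of its restrictions to tangent spaces. Choose a regular $S_1\subset S'$ of dimension $q$. On $M_{S_1}$, the projection onto $S'$ is locally a function of the projection onto $S_1$, and hence so is $m_y$. Lemma 2.1 gives $d(m_yb_1)=0$ on $M$. The same equation then holds for every $k$-dimensional subspace containing $S_1$. If $q<k$, infinitely many of these are regular, contradicting Lemma 3.1(a). So $q=k$ and $S'=S_1=S$.

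(ii) Put $Q(c)=1+n\|\hat Ac\|^2$. By Lemma 3.2, $\|\hat A-A\|=O_P(n^{-1/2})$ and $\hat D\to D$ in probability. Since $Ab=0$ and $D(b)>0$,

$$Q(\hat b)/\hat D(\hat b)\le Q(b)/\hat D(b)=O_P(1).$$

On unit vectors $Q\ge1$ and $\hat D\le1$. Therefore

$$\|A\hat b\|=O_P(n^{-1/2}),\qquad 1/D(\hat b)=O_P(1). \tag{7}$$

For each $\delta>0$, Lemma 3.1 and compactness give $\min_\pm|c\mp b|\le C_\delta\|Ac\|$ on $\{c\in\mathcal G:D(c)\ge\delta\}$. This proves (ii).

(iii) By Lemma 3.2 and the central limit theorem in $\mathcal H$, $G_n=\sqrt n\hat Ab\Rightarrow G$. If $c=b+n^{-1/2}u+O_P(1/n)$ with $u\in\mathcal T$ and $u=O_P(1)$, then

$$Q(c)=1+\|G_n+Au\|^2+o_P(1),\qquad \hat D(c)=D(b)+o_P(1).$$

By (ii), $\hat b$ has this form with some $\hat u$. Compare it with a point of $\mathcal G$ corresponding to $u^*=-(A|_{\mathcal T})^+G_n$. This gives $\|A(\hat u-u^*)\|^2=o_P(1)$, and Lemma 3.1(b) finishes the proof. ∎

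## 4 Optimization on the Grassmann Manifold

For $k=1$, $\mathcal G$ is the unit sphere, so (6) is a generalized eigenproblem for every link. For $k\ge2$, Theorem 3.1 concerns a global maximizer, and optimization on Grassmann manifolds is NP-hard in general [12]. For many links, however, the constraint can be dropped.

Call the link *rigid* at $t_1$ if no nonzero germ $u$ of an analytic vector field at $t_1$ satisfies $u^T\nabla g_y=0$ for all $y$. This holds in each of the following cases:

- The functions $E[h_j(Y)\mid\pi_\theta(X)=t]$, $j\le k$, are $C^1$ with independent gradients at $t_1$, for some bounded $h_j$. A softmax model with $k+1$ classes is an example.
- $Y=f(\pi_\theta(X))+\varepsilon$, where $f$ is piecewise linear and the gradients of the pieces meeting at $t_1$ span $\mathbb R^k$.

We also use the property

$$(a\wedge b)|_M\equiv0\ \Longrightarrow\ a\in S\qquad(a\in\mathbb R^p). \tag{8}$$

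It does not involve the link, and it holds for almost every $B$ by Lemma 6.2.

**Theorem 4.1** *Assume Conditions 3.1, $N^{-\kappa s}=O(n^{-1/2})$ and (8), and suppose the link is rigid at some $t_1\in\Omega_\theta$. Let $\hat c$ be a unit generalized eigenvector maximizing the ratio in (6) over all of $\Lambda^k\mathbb R^p$. Let $\tilde S$ be spanned by the bottom $k$ eigenvectors of the form*

$$\hat F(a)=\frac1n\sum_i|\hat\Pi_i(a\wedge\hat c)|^2,\qquad a\in\mathbb R^p.$$

*Then $\|P_{\tilde S}-P_S\|=O_P(n^{-1/2})$.*

*Proof.* Let $Ac=0$. In an adapted chart over $t_1$,

$$\sum_i\partial_ig_y(t)\,(\beta_i\wedge c)(t,z)=0\quad\text{for all }y,z. \tag{9}$$

For each $z$, each component of (9) gives an analytic vector field annihilating all $g_y$. By rigidity and analytic continuation, $(\beta_i\wedge c)|_M\equiv0$ for all $i$. Hence $c$ is a pointwise multiple of $b$ on $M_S$. If $D(c)>0$, (8) now shows that the form $a\mapsto E|\Pi_X(a\wedge c)|^2$ has kernel exactly $S$.

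The proof of (7) applies to $\hat c$. So $\hat c$ is within $O_P(n^{-1/2})$ of $\ker A$, and $1/D(\hat c)=O_P(1)$. It follows that $\hat F=O_P(1/n)$ on unit vectors of $S$. By compactness and the law of large numbers, the least value of $\hat F$ on unit vectors of $S^\perp$ is bounded away from zero in probability.

By the min-max principle, every unit $a\in\tilde S$ has $\hat F(a)=O_P(1/n)$. The triangle inequality for $\hat F^{1/2}$ then gives $|P_{S^\perp}a|=O_P(n^{-1/2})$. ∎

The two eigenproblems have sizes $\binom pk$ and $p$.

## 5 Examples

**Manifolds covered.** Theorem 3.1 applies to spheres, tori, rotation groups, and all orbits of compact connected groups acting linearly, each taken inside its affine hull. The density need not respect their symmetries.

**Exceptional coefficients are necessary.** On $M=\{(x,x_1^3):x\in\mathbb S^d\}$, the first and last coordinates determine each other. If one is sufficient, so is the other.

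**Too many indices.** Let $k>d$ and fix $x\in M$. The matrices $B'$ with $B'^T(x'-x)=0$ for some $x'\in M\setminus\{x\}$ form a $d$-parameter family of subspaces of codimension $k$, which is a null set. By Fubini's theorem, $B'^TX$ determines $X$ almost surely for almost every $B'$ (compare [4]). Almost every $k$-dimensional subspace is then sufficient, and $S$ cannot be identified. The case $k=d$ is not treated here.

## 6 Proofs of Lemmas

**Lemma 6.1** *Let $f_1,\dots,f_r$ be distributions near $t_1\in\mathbb R^k$. Suppose $\sum_jf_j\,\omega_j(\cdot,z)=0$ for every $z$ in an index set, with $\omega_j$ smooth in $t$. If the functions $\omega_j(t_1,\cdot)$ are linearly independent, then all $f_j$ vanish on a neighborhood of $t_1$ that depends only on the $\omega_j$.*

*Proof.* Some matrix $(\omega_j(t,z_l))_{j,l\le r}$ is invertible at $t_1$, and so has a smooth inverse nearby. ∎

Call a fibre of $S$ *full* if every linear function that is constant on a nonempty open piece of it belongs to $S$. The next lemma is a local version of the classical fact that general linear sections of a nondegenerate variety are nondegenerate.

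**Lemma 6.2** *Almost every $B$ satisfies (8). For each fixed $t$ and almost every $\theta$, the fibre $M_S\cap\pi_\theta^{-1}(t)$ is full.*

*Proof.* Fix $x_0\in M$ and $B_0$ of rank $k$ on $T_{x_0}M$. There are a neighborhood $U$ of $x_0$ and a ball $\mathcal B$ about $B_0$ such that, for $B\in\mathcal B$, the set $F_B=\{x\in U:B^T(x-x_0)=0\}$ is an analytic graph over a fixed $(d-k)$-ball and depends analytically on $B$. Put $E_B=\mathrm{span}(F_B-x_0)$.

Choose $B\in\mathcal B$ maximizing $j=\dim E_B$, and a basis $x_1-x_0,\dots,x_j-x_0$ of $E_B$ with $x_i\in F_B$. No open piece of $M$ lies in a hyperplane. We can therefore move the $x_i$ slightly in $U$ so that the components of the $x_i-x_0$ normal to $T_{x_0}M$ have rank $\min(j,p-d)$.

Some $B'\in\mathcal B$ near $B$ annihilates the moved differences. By maximality they span $E_{B'}$. This space contains the $(d-k)$-dimensional space $T_{x_0}F_{B'}\subset T_{x_0}M$, so

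$$\min(j,p-d)\le j-(d-k).$$

Since $k<d$, we get $j\ge p-k$.

The space $E_B$ is spanned by the Taylor coefficients of the graph, which are analytic in $B$. Hence $E_B=S^\perp$ for almost every $B\in\mathcal B$. Thus, for each $x_0$ and almost every $B$, the germ of the fibre at $x_0$ spans $S^\perp$. This implies (8).

The exceptional pairs $(x,B)$ form a null set, and $(x,B)\mapsto(B,t-B^Tx)$ is a submersion where $x\in M_S$. By Fubini's theorem, for almost every $\theta$ the exceptional points are null in the fibre over $t$. That fibre is therefore full. ∎

**Proof of Lemma 3.1(b)** Let $V(t)$ be the union of the spaces $V(\Omega)$ over neighborhoods $\Omega$ of $t$. In each rational ball $\Omega$, choose finitely many points whose spaces $V(t)$ intersect in $V(\Omega)$. Let $T_0$ be the countable set of all chosen points. For almost every $\theta$, all fibres over $T_0$ are full.

An element of $\mathcal T$ is the derivative $\dot b$ of $b$ in a direction $\dot B$ whose columns are orthogonal to $S$. Suppose $A\dot b=0$. After rotating $\mathbb R^k$, the first $r$ columns of $\dot B$ are independent and the others are zero. Differentiating $\beta_i\wedge b=0$ gives $\beta_i\wedge\dot b=-\dot\beta_i\wedge b$. So (9) becomes

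$$\sum_{i\le r}\partial_ig_y(t)\,\nabla_z(\dot\beta_i^Tx(t,z))=0.$$

On a full fibre these $r$ coefficient functions are independent. By Lemma 6.1, $e_1,\dots,e_r\in V(t)$ for all $t\in T_0\cap\Omega_\theta$. They therefore lie in $V(\Omega_\theta)=\{0\}$, and $r=0$. ∎

**Proof of Lemma 3.1(a)** We consider only nondegenerate $\theta$ satisfying (8). Call a regular $k$-dimensional subspace $S'\ne S$ a *rival* of $\theta$ if $d(m_yb')=0$ on $M_S$ for all $y$. By Lemma 2.2 it suffices to show that almost no $\theta$ has a rival. The plan is to differentiate a family of rivals, as in Terracini-type proofs of generic identifiability [8].

"Non-null" means of positive outer measure. We repeatedly use two facts:

- A non-null set divided into countably many classes has a non-null class.
- The set where a smooth function vanishes but its differential does not is null.

Suppose the claim fails. Choose $R_0\subset\mathbb R^k$ of largest dimension $r$ such that all $\theta$ in some non-null set $E$ have a rival containing $BR_0$. Then $r<k$. After a rotation, $R_0=\mathrm{span}(e_1,\dots,e_r)$.

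*Step 1: a smooth family of rivals.* Each such rival has a basis

$$B'=[\beta_1,\dots,\beta_r,\beta'_{r+1},\dots,\beta_k']$$

in which, on some set of $k$ coordinates, the last $k-r$ columns are standard unit vectors. After shrinking $E$, this pattern is fixed. It leaves $(k-r)(p-k)$ free entries.

The condition $d(m_yc)=0$ on $M_S$ is equivalent to finitely many linear equations $\int m_y\,c\wedge d\alpha=0$. We may take $y$ rational and $\alpha$ from a fixed countable family, with $\mathrm{supp}\,\alpha\subset M_S$. After shrinking $E$, the list of pairs $(y,\alpha)$ is fixed. The coefficients of these equations are smooth in $\theta$ on an open set containing $E$, by the change of variables $t=\pi_\theta(x)$.

Being a rival is now a semialgebraic condition on these coefficients, on $B$, and on the free entries. Indeed, regularity says that $b'$ avoids a fixed linear subspace. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is smooth on each piece of a finite partition into smooth submanifolds [7,9]. Restrict to one piece and extend the selection locally. After shrinking $E$ again, we obtain a smooth map $\theta\mapsto B'(\theta)$ of the above form, defined on an open set, that gives a rival for every $\theta\in E$.

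Fix a countable analytic atlas of connected charts on $M$. In a chart with coordinates $u$, define for $|I|=k+1$ the vector fields

$$Z_I\varphi=\det\frac{\partial(\varphi,B'^Tx)}{\partial u_I}.$$

They span the tangent spaces of the fibres of $S'$ and vanish off $M_{S'}$.

Consider the matrix with rows $Z_{I_1}\cdots Z_{I_j}(1,x^T)$, $j\ge0$. At $x\in M_{S'}$, its rank is the dimension of the space of affine functions restricted to the germ of the fibre, which is at least two. Off $M_{S'}$ its rank is one. Let $O_\theta\subset M_{S'}$ be the open set where the rank takes its maximum $\mu$. By analyticity and connectedness, $O_\theta$ is dense. In each chart, its complement lies in the zero set of a $\mu\times\mu$ minor $\Psi(B',\cdot)\not\equiv0$.

*Step 2: derivatives of the link are constant along rival fibres.* We claim that, for almost every $\theta\in E$,

$$Z_I\big((\partial^\gamma g_y)\circ\pi_\theta\big)=0\quad\text{on }M_S\cap O_\theta \tag{10}$$

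for all $I$, all multi-indices $\gamma$ and all rational $y$. For $\gamma=0$ this is Lemma 2.1.

Assume (10) for $f=\partial^\gamma g_y$, and put $F=f\circ\pi_\theta$ and $F_i=(\partial_if)\circ\pi_\theta$. The pairing of $Z_IF$ with a test function supported in $M_S$ is smooth in $\theta$. Using a countable dense family of test functions and discarding a null set, we may therefore differentiate (10) in $\theta$. A variation of $\theta$ is an arbitrary tuple $\ell=(\ell_1,\dots,\ell_k)$ of affine functions on $\mathbb R^p$. With dots denoting derivatives in this direction,

$$Z_I\Big(\sum_iF_i\ell_i\Big)+\dot Z_IF=0.$$

Work in a small chart $(t',z)$ adapted to $S'$. There $F=\tilde f(t')$ for a distribution $\tilde f$. Differentiating $Z_I(\beta_j'^Tx)=0$ gives $\dot Z_I(\beta_j'^Tx)=-Z_I(\dot\beta_j'^Tx)$. Hence

$$Z_I\Big(\sum_iF_i\ell_i-\sum_j\partial_j\tilde f(t')\,\dot\beta_j'^Tx\Big)=0\quad\text{for all }I.$$

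Let $\mathcal A$ be the space of finite sums of products of a distribution in $t'$ and an affine function of $x$. We have shown that $F_i\varphi\in\mathcal A$ for every $i$ and every affine $\varphi$, including $\varphi=1$.

The rank is constant on $O_\theta$. After shrinking the chart, there are therefore affine functions $\lambda_1=1,\lambda_2,\dots,\lambda_\mu$ that form a basis of the affine functions on each fibre. There are also nodes $z_1,\dots,z_\mu$ at which interpolation in this basis is unique. Let $\mathcal I$ denote this interpolation. It is smooth in $t'$ and fixes $\mathcal A$. Thus $F_i=\sum_jf_j(t')\lambda_j$ for some distributions $f_j$, and

$$\sum_{j\ge2}f_j(t')\,\big[(1-\mathcal I)(\lambda_j\varphi)\big](t',z)=0\quad\text{for all }z\text{ and all affine }\varphi.$$

For each $t'$, the bracketed functions of $(z,\varphi)$ are linearly independent. Otherwise, multiplication by some nonconstant function $\lambda$ would preserve the finite-dimensional space of affine functions on a connected piece of the fibre. The powers of $\lambda$ would then be linearly dependent, which is impossible.

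Lemma 6.1 gives $f_j=0$ for $j\ge2$, so $Z_IF_i=0$. This proves (10) by induction.

*Step 3: the link varies only in the directions $R_0$ on $\Omega'_\theta=\pi_\theta(M_S\cap O_\theta)$.* Put

$$R_\theta=\{\nu\in\mathbb R^k:(B\nu\wedge b')|_M\equiv0\}\supset R_0.$$

In a chart $(t,z)$ adapted to $S$, (10) reads $u_I^T\nabla\partial^\gamma g_y=0$, where $u_I=Z_I\pi_\theta$. By the Leibniz rule and induction, every derivative $\tilde u$ of $u_I$ in $(t,z)$ satisfies $\tilde u^T\nabla g_y=0$.

These derivatives take values in $R_\theta^\perp$. They span it at each point, because a vector $\nu$ orthogonal to all of them has $(B\nu\wedge b')|_M\equiv0$ by analyticity. So every constant vector in $R_\theta^\perp$ is locally a smooth combination of them. Therefore $R_\theta^\perp\subset V(\Omega'_\theta)$.

Each $V(\Omega)$ is a finite intersection of spaces attached to rational balls, so it takes only countably many values. After shrinking $E$, the space $R_1=R_0+V(\Omega_\theta')^\perp\subset R_\theta$ is independent of $\theta$. We construct a rival containing $BR_1$.

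Fix $x\in M_S\cap M_{S'}$. Complete $BR_1$ by vectors of $S'$ to a $k$-dimensional $S''$ whose restriction to $T_xM$ equals that of $S'$. Every $a\in S''$ has $(a\wedge b')|_M\equiv0$. So the restrictions of $S'$ and $S''$ agree on $M_{S'}\cap M_{S''}$. By continuity, $B'^Tx$ is a function of $t''$ in every chart $(t'',z)$ adapted to $S''$.

In such a chart $b'=\Delta(t'')b''$, with $\Delta$ analytic and not identically zero. By Lemma 2.1, within $M_S$ the function $m_y\Delta$ depends only on $t''$, and hence so does $m_y$. The same lemma gives $d(m_yb'')=0$ on $M_S$. Also $S''\ne S$, since otherwise (8) would give $S'=S$. Thus $S''$ is a rival.

The maximality of $R_0$ forces $R_1=R_0$, that is,

$$R_0^\perp\subset V(\Omega_\theta')\quad\text{for }\theta\in E. \tag{11}$$

*Step 4: the remaining variation lies on hypersurfaces.* Let $\Sigma$ be the closure of the union of the supports of $v^T\nabla g_y$, over $v\in R_0^\perp$ and all $y$. It does not depend on $\theta$. By (11), the fibres of $S$ over $\Sigma$ miss $O_\theta$, so the minors $\Psi$ vanish on them. In particular, $\Sigma\cap\Omega_\theta$ lies locally in the zero set of a nonzero analytic function. By Łojasiewicz's structure theorem [11], such a zero set is locally an analytic hypersurface, outside a set of $(k-1)$-dimensional measure zero.

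Let $\Sigma^*$ consist of the $t\in\Sigma$ such that $\Sigma$ lies near $t$ in an analytic hypersurface $H_t$ and has positive $(k-1)$-dimensional measure in every neighborhood of $t$. The germ of $H_t$ is unique. Let $\nu_t$ be its normal at $t$. The set $(\Sigma\setminus\Sigma^*)\cap\Omega_\theta$ has $(k-1)$-dimensional measure zero. We claim that

$$R_0+\mathrm{span}\{\nu_t:t\in\Sigma^*\cap\Omega_\theta\}=\mathbb R^k. \tag{12}$$

Otherwise some nonzero $v\in R_0^\perp$ is tangent to $H_t$ at every $t\in\Sigma^*\cap\Omega_\theta$. By Sard's theorem, almost every line parallel to $v$ then misses $\Sigma\cap\Omega_\theta$. So in $\Omega_\theta$, each $g_y$ is essentially locally constant along almost every such line. This gives $v\in V(\Omega_\theta)$, contradicting nondegeneracy.

Choosing finitely many points in each rational ball, we may replace $\Sigma^*$ in (12) by a fixed countable subset $T_1$. By Lemma 6.2, we may assume that all fibres over $T_1$ are full.

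*Step 5: a dimension count.* For $t\in T_1$, consider the manifold

$$\mathcal Z_t=\{(\theta,x):x\in M_S,\ \pi_\theta(x)\in H_t\}.$$

Its projection to $\theta$ is a submersion. Let $\Psi_1$ range over the countably many $x$-derivatives of minors. Discard a null set of $\theta$, using Fubini's theorem. Then, whenever $\Psi_1(B'(\theta),\cdot)$ vanishes on an open piece of the $\theta$-slice of $\mathcal Z_t$, its differential on $\mathcal Z_t$ vanishes on that piece too.

Fix a remaining $\theta\in E$. Let $\mathcal K$ be the space of variations $\ell$ with $\ell_1=\dots=\ell_r=0$ and $\dot B'=0$. By Step 1,

$$\dim\mathcal K\ge(k-r)(p+1)-(k-r)(p-k)=(k-r)(k+1). \tag{13}$$

Let $t\in T_1\cap\Omega_\theta$. Take a small connected piece $\mathcal C$ of the hypersurface $M_S\cap\pi_\theta^{-1}(H_t)$ that meets the fibre over $t$. A minor $\Psi\not\equiv0$ vanishes on a subset of $\mathcal C$ of positive measure, and hence on $\mathcal C$. Its order of vanishing is finite. So some derivative $\Psi_1$ vanishes on $\mathcal C$ and has $d_x\Psi_1\neq0$ on a nonempty open part of $\mathcal C$.

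Let $x$ lie in that part, let $\nu$ be the normal to $H_t$ at $\pi_\theta(x)$, and let $\ell\in\mathcal K$. Choose $\dot x\in T_xM$ with $\nu^T(\ell(x)+B^T\dot x)=0$. Then $(\ell,\dot x)$ is tangent to $\mathcal Z_t$. Since $\dot B'=0$, we get $d_x\Psi_1(\dot x)=0$. So $\dot x$ is tangent to $\mathcal C$, which means $\nu^TB^T\dot x=0$. Hence $\nu^T\ell(x)=0$.

By analyticity this holds on all of $\mathcal C$. In particular, $\nu_t^T\ell$ vanishes on an open piece of the full fibre over $t$, so it is an affine function of $\pi_\theta$.

By (12), $\ell=u\circ\pi_\theta$ for an affine map $u:\mathbb R^k\to R_0^\perp$ with $\nu_t^Tu(t)=0$ for all $t\in T_1\cap\Omega_\theta$. The affine maps into $R_0^\perp$ form a space of dimension $(k-r)(k+1)$. At least one of the constraints is nontrivial, because some $\nu_t\notin R_0$. This contradicts (13). ∎

**Proof of Lemma 3.2**

*Tangent spaces.* Fix $x\in M$, and express the neighbors of $x$ in tangent coordinates divided by $h$. Consider the Gram matrix of the monomials of degree at most $q_0$, divided by $Nh^d$. By Bernstein's inequality, its eigenvalues lie between positive constants with probability at least $1-Ce^{-cNh^d}$.

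The normal components of the neighbors are $O(h^2)$, so on this event $\|\tilde U\tilde U^T-\Pi_x\|=O(h)$. The Gram matrix therefore remains well conditioned in the coordinates given by $\tilde U$. In these coordinates $M$ is a graph with bounded derivatives, and its Taylor remainder is $O(h^{q_0+1})$. Hence the fitted linear part has error $O(h^{q_0})=O(1/N)$. A union bound over the $n=O(N)$ labeled points proves the first claim.

*Gram representation.* Let $\hat\Xi_i$ be (3) at $(x_i,y_i)$, with $\tau_\zeta(x_i)$ replaced by the nearer of the two unit $d$-vectors of $U_i$. Put $\hat A=n^{-1}\sum_iw(x_i)\hat\Xi_i$.

For large $N$, two frames oriented in this way within one window have $\det U_i^TU_j>0$. For their $d$-vectors $\hat\tau_i,\hat\tau_j$ and for $\omega,\omega'\in\Lambda^{k+1}\mathbb R^p$, Jacobi's complementary minor identity gives

$$\sum_I\langle\omega\wedge e_I,\hat\tau_i\rangle\langle\omega'\wedge e_I,\hat\tau_j\rangle=|\det U_i^TU_j|\,\langle\omega,R_{ij}\omega'\rangle.$$

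The integral of $\psi_{\zeta,\xi}(x)\psi_{\zeta,\xi}(x')$ over $(\zeta,\xi)$ is $\phi(x-x')$. Differentiating in $x$ and $x'$ and integrating over $y$ yields $\|\hat Ac\|^2=\hat L(c)$.

*Weights.* Let $\rho_h=E\hat\rho_0$. The Morse lemma with parameters gives coordinates $v$ about $x$ in which $|x'-x|=|v|$. They have uniformly bounded derivatives and volume density one at $v=0$. The moment conditions on $K$ then give $\sup_M|\rho_h-\rho|=O(h^s)$.

Put $\eta=1-w_0\rho_h$ and $\delta_l=w_0(\hat\rho_l-\rho_h)$ for $l\ge1$. The function $\eta$ is bounded. By Rosenthal's inequality, all its $L^q(P)$ norms are $O(h^s+(Nh^d)^{-1/2})$, uniformly in $x$. Expanding (4) gives

$$w=\frac{1-\eta^{J+1}}{\rho_h}+\sum_{\emptyset\ne I\subset\{1,\dots,J\}}w_0\,p_I(\eta)\prod_{l\in I}\delta_l,\qquad p_I(\eta)=(-1)^{|I|}\sum_{j=\max I}^J\eta^{j-|I|}. \tag{14}$$

The first term equals $1/\rho+O(h^s+1/N)$ in $L^2(P)$. Given fold $0$, the $\delta_l$ are independent and centered, and

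$$|\mathrm{Cov}(\delta_l(x),\delta_l(x'))|\le C(Nh^d)^{-1}1\{|x-x'|\le2h\}+C/N.$$

In particular, $\sup_xE|w(x)-1/\rho(x)|^2\to0$.

Integrate the term $I$ of (14) against the bounded function $\bar\Xi\rho$. By the covariance bound, the second moment of the result is at most

$$CN^{-1}(Nh^d)^{1-|I|}\int_ME\,p_I(\eta)^2.$$

This is $o(1/N)$ unless $I=\{1\}$, because $p_{\{l\}}(0)=0$ for $l\ge2$.

For $I=\{1\}$, the same bound lets us replace $w_0^2p_I(\eta)$ by $-1/\rho^2$. What remains is $-\int(\bar\Xi/\rho)(\hat\rho_1-\rho_h)$. This is minus the centered average, over fold $1$, of the kernel smoothing of $\bar\Xi/\rho$, and that smoothing converges to $\bar\Xi/\rho$ in $L^2(M)$. Therefore

$$\int_M\bar\Xi\,(w\rho-1)=-(\mathbb P_N'-P)\frac{\bar\Xi}{\rho}+O_P(h^s)+o_P(N^{-1/2}). \tag{15}$$

*Expansion.* The tangent bound gives $\hat A=\mathbb P_n(w\Xi)+O_P(1/N)$. Hence

$$\hat A-A=(\mathbb P_n-P)\frac\Xi\rho+(\mathbb P_n-P)\big[(w-1/\rho)\Xi\big]+\int_M\bar\Xi\,(w\rho-1)+O_P(1/N).$$

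Conditioning on the folds shows that the second term is $o_P(n^{-1/2})$. Substituting (15) completes the proof. ∎

## 7 Conclusion

The geometry of the predictors can replace the symmetry assumption of SIR. Slice means of tangent planes give linear equations for the Plücker vector of the SDR subspace. On every compact connected analytic manifold and for every link with $k<d$, these equations identify the subspace at almost every nondegenerate coefficient and yield a root-n, asymptotically normal estimator.

The results hold for a fixed distribution, and the tuning uses $d$, $k$, $s$, $\rho_-$ and $\epsilon_0$. We do not treat off-manifold noise or the dependence of the constants on $p$. For non-rigid links with $k\ge2$, we have no guarantee that (6) can be solved efficiently.

## References

[1] Aamari, E. & Levrard, C. (2019) Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics* 47.

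[2] Aswani, A., Bickel, P. & Tomlin, C. (2011) Regression on manifolds: estimation of the exterior derivative. *Annals of Statistics* 39.

[3] Babichev, D. & Bach, F. (2018) Slice inverse regression with score functions. *Electronic Journal of Statistics* 12.

[4] Barański, K., Gutman, Y. & Śpiewak, A. (2020) A probabilistic Takens theorem. *Nonlinearity* 33.

[5] Berenfeld, C. & Hoffmann, M. (2021) Density estimation on an unknown submanifold. *Electronic Journal of Statistics* 15.

[6] Bian, W. & Tao, D. (2009) Manifold regularization for SIR with rate root-n convergence. *Advances in Neural Information Processing Systems* 22.

[7] Bochnak, J., Coste, M. & Roy, M.-F. (1998) *Real Algebraic Geometry*. Springer.

[8] Chiantini, L. & Ciliberto, C. (2002) Weakly defective varieties. *Trans. Amer. Math. Soc.* 354.

[9] van den Dries, L. (1998) *Tame Topology and O-minimal Structures*. Cambridge University Press.

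[10] Huber, B., Sottile, F. & Sturmfels, B. (1998) Numerical Schubert calculus. *Journal of Symbolic Computation* 26.

[11] Krantz, S. & Parks, H. (2002) *A Primer of Real Analytic Functions*, 2nd ed. Birkhäuser.

[12] Lai, Z., Lim, L.-H. & Ye, K. (2024) Grassmannian optimization is NP-hard. arXiv:2406.19377.

[13] Li, B. & Dong, Y. (2009) Dimension reduction for nonelliptically distributed predictors. *Annals of Statistics* 37.

[14] Li, K.-C. (1991) Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.

[15] Ma, Y. & Zhu, L. (2012) A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* 107.

[16] Mukherjee, S., Wu, Q. & Zhou, D.-X. (2010) Learning gradients on manifolds. *Bernoulli* 16.

[17] Robins, J., Li, L., Tchetgen, E. & van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

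[18] Tian, Y. (2026) Sufficient dimension reduction via generalized Stein's lemma. arXiv:2608.15121.

[19] Tsakiris, M. (2020) Low-rank matrix completion theory via Plücker coordinates. arXiv:2004.12430.

[20] Wu, Y. & Maggioni, M. (2026) The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.

[21] Xia, Y., Tong, H., Li, W.K. & Zhu, L.-X. (2002) An adaptive estimation of dimension reduction space. *J. Roy. Statist. Soc. B* 64.

[22] Yuan, G., Xu, M., Kpotufe, S. & Hsu, D. (2023) Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

[23] Zhu, L.-P., Zhu, L.-X. & Feng, Z.-H. (2010) Dimension reduction in regressions through cumulative slicing estimation. *J. Amer. Statist. Assoc.* 105.

[24] Zhu, Y. & Zeng, P. (2006) Fourier methods for estimating the central subspace and the central mean subspace in regression. *J. Amer. Statist. Assoc.* 101.
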